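# A Short Proof of the Lower Bounds for Nearest Neighbor Condensation

Claude

*Autonomous unpublished manuscript*

## Abstract

The $k$-NNC-$(\mathbb Z^d,\ell_p)$ problem asks whether $n$ labeled points contain at most $k$ points that classify all $n$ correctly under the nearest neighbor rule. We give a short proof of the two lower bounds of Chitnis (2022), for every $1\le p\le\infty$:

- The problem is W[1]-hard parameterized by $k+d$.
- For each $d\ge2$, an $f(k)\cdot n^{o(k^{1-1/d})}$ time algorithm would refute the Exponential Time Hypothesis (ETH).

The reduction starts from Grid Tiling with equality constraints. Its auxiliary points can only be selected in adjacent pairs, and selecting one forces these pairs to tile the grid by dominoes. On a grid of odd size, none can be selected. This argument replaces the border gadget of the original proof and its case analysis. The only results used without proof are the standard hardness results for Clique and 3-Coloring.

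**Keywords:** nearest neighbor condensation, grid tiling, parameterized complexity, exponential time hypothesis

## 1. Introduction

**Motivation and Problem Statement:** A nearest neighbor classifier has to store its training set $T$, so one would like to discard most of it. Following Hart (1968), call $C\subseteq T$ *consistent* if looking up the nearest point of $C$ recovers the label of every point of $T$. Nearest Neighbor Condensation is the task of finding a small consistent subset.

> **$k$-NNC-$(\mathbb Z^d,\ell_p)$**
> *Input:* A set $T$ of $n$ labeled points in $\mathbb Z^d$.
> *Parameter:* An integer $k$.
> *Question:* Under the $\ell_p$ distance, is some set of at most $k$ points of $T$ consistent?

Here $p\in[1,\infty]$ is any fixed constant. Our proof works however ties between nearest points are treated.

**Related Work:** The problem is NP-hard in the Euclidean plane (Wilfong, 1991), where it can be solved in $n^{O(\sqrt k)}$ time (Biniaz et al., 2019). For graph metrics, see Banerjee et al. (2018) and Ganian et al. (2026).

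The closest work is Chitnis (2022), which contains the only earlier proof of Theorems 1 and 2 known to us. It reduces from the geometric $\ge$-CSP of Marx and Sidiropoulos (2014). Each grid cell has its own label, *internal* points encode the values of the cell, and neighboring cells are reflected. A gadget of three *border* points between two neighbors enforces an inequality and prevents its own points from being selected. The analysis takes five lemmas and seven claims for $p=2$, and other norms are addressed in a remark.

**Our Results:** We reprove both theorems.

**Theorem 1** (Chitnis, 2022) Let $1\le p\le\infty$. Then $k$-NNC-$(\mathbb Z^d,\ell_p)$ is W[1]-hard with parameter $k+d$. This holds even when $d\ge2$ is fixed.

**Theorem 2** (Chitnis, 2022) Let $d\ge2$ and $1\le p\le\infty$. Unless ETH fails, no algorithm solves $k$-NNC-$(\mathbb Z^d,\ell_p)$ in time $f(k)\cdot n^{o(k^{1-1/d})}$, for any computable function $f$.

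From Chitnis we keep the use of one label per cell, of reflected internal points, and of distant border points that compare one coordinate. Three changes simplify the proof.

- *Parity replaces the gadget.* We put one border point on each side of every grid edge. A domino argument shows that none is selected (Lemma 3).
- *The norm appears in one lemma.* Lemma 1 sorts all distances into short, medium and long. No distance is estimated afterwards, and there are no cases for directions or for the parity of a cell. The lemma includes $p=1$, where the original construction needs a repair (Remark 1).
- *Equalities replace inequalities.* Two facing border points test an equality, so the theorem on $\ge$-CSP is not needed. The hardness of the equality version has a short direct proof, which we include.

We use two standard facts.

- **(F1)** Clique is W[1]-hard parameterized by the size of the clique (Downey and Fellows, 1995).
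- **(F2)** Unless ETH fails, 3-Coloring of $\nu$-vertex graphs of maximum degree 4 cannot be solved in $2^{o(\nu)}$ time (Impagliazzo et al., 2001; see Fomin et al., 2015, Lemma 1).

**Organization of the paper:** Section 2 opens with Grid Tiling and its hardness. Section 2.1 gives the reduction, Sections 2.2 and 2.3 verify its two directions, and Section 2.4 deduces the theorems.

**Notation:** We write $[N]=\{1,\dots,N\}$. A vector $x$ has coordinates $x[1],\dots,x[d]$, the standard unit vectors are $\mathbf e_1,\dots,\mathbf e_d$, and $x\cdot y$ is the inner product.

## 2. Lower Bounds for $k$-NNC-$(\mathbb Z^d,\ell_p)$

The elements of $[\kappa]^d$ are called *cells*, and $k=\kappa^d$ is their number. Cells $a,b$ are *adjacent* if $b=a\pm\mathbf e_i$ for some $i$. A *line in direction $i$* consists of $\kappa$ cells that differ only in coordinate $i$.

**Definition 1** An instance of *$d$-dimensional Grid Tiling* consists of an odd integer $\kappa\ge3$, an integer $N\ge1$, and a set $S_a\subseteq[N]^d$ for each cell $a$. A *solution* chooses $x_a\in S_a$ for each cell so that $x_a[i]=x_b[i]$ whenever $b=a\pm\mathbf e_i$.

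Equivalently, a solution assigns a value to each line so that the values of the $d$ lines through any cell $a$, listed by direction, form a vector of $S_a$.

The planar problem goes back to Marx (2007), and the following proof is the usual one (Cygan et al., 2015, Chapter 14).

**Theorem 3** Two-dimensional Grid Tiling is W[1]-hard parameterized by $\kappa$.

**Proof** We reduce from finding a $\kappa$-clique in a graph with vertex set $[N]$, which is hard by (F1). By adding universal vertices, we may assume that $\kappa\ge3$ is odd. Let $S_{(s,s)}=\{(v,v):v\in[N]\}$. For $s\ne t$, let $S_{(s,t)}$ contain all ordered pairs of adjacent vertices. The diagonal cells say that row $s$ and column $s$ carry the same vertex $v_s$. The other cells say that $v_1,\dots,v_\kappa$ are pairwise adjacent. ■

Marx and Sidiropoulos (2014) proved the next bound for induced subgraphs of the grid; see Cáceres et al. (2026) for another approach. Our proof routes a coloring instance with low congestion, in the manner of Marx (2010), Karthik et al. (2023) and Curticapean et al. (2024). The routing is a deterministic form of the two-phase scheme of Valiant and Brebner (1981).

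**Theorem 4** Fix $d\ge2$. Unless ETH fails, $d$-dimensional Grid Tiling has no $f(\kappa)\cdot N^{o(\kappa^{d-1})}$ time algorithm, for any function $f$.

**Proof** Let $G$ have $\nu$ vertices and maximum degree 4, and fix an odd $\kappa\ge3$. The *route* from cell $a$ to cell $c$ is the sequence of lines
$$\big(c[1],\dots,c[i-1],\ *\ ,a[i+1],\dots,a[d]\big),\qquad i=1,\dots,d.$$
The first line contains $a$, the last contains $c$, and consecutive lines meet. Prescribing a line fixes $d-1$ of the $2d$ coordinates of $(a,c)$, so each line belongs to the routes of $\kappa^{d+1}$ pairs.

Give every vertex $v$ a home cell $h(v)$, with at most $\lceil\nu/k\rceil$ vertices per cell. Group the edges $uv$ by the set $\{h(u),h(v)\}$, and deal out each group to the $k$ cells in round-robin order. If $uv$ is dealt to $c$, place it on all lines of the routes from $h(u)$ to $c$ and from $h(v)$ to $c$. Let $G_L$ consist of the edges placed on line $L$ and their endpoints.

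At most $4\lceil\nu/k\rceil$ edges have an endpoint with home $a$, and they make up at most $k$ groups. Hence at most $4\lceil\nu/k\rceil/k+k\le4\nu/k^2+2k$ edges are routed from $a$ to any given $c$. So $G_L$ has at most
$$\mu=\lceil4\nu/\kappa^{d-1}\rceil+2\kappa^{2d+1}$$
edges, and at most $N=9^\mu$ proper 3-colorings. Number these colorings by elements of $[N]$. Let $S_a$ consist of all choices of proper colorings for the $d$ lines through $a$ that agree on shared vertices.

A proper 3-coloring of $G$ restricts to a solution. Conversely, take a solution. Give each non-isolated vertex $v$ the common color that it has on the lines through $h(v)$ that carry it. The lines carrying an edge $uv$ form a connected chain from $h(u)$ to $h(v)$, and lines that meet agree. They therefore give $u$ and $v$ exactly the colors just chosen, so these colors differ. Thus $G$ is 3-colorable.

For fixed $\kappa$ we have $N=O\big(9^{4\nu/\kappa^{d-1}}\big)$, and the instance is built in time $(\nu N)^{O(d)}$. So for every $\varepsilon>0$, the hypothetical algorithm with a large enough $\kappa$ decides 3-colorability in time $O(2^{\varepsilon\nu})$. Running all odd $\kappa$ between $3$ and $\nu$ in parallel until one run finishes takes time $2^{o(\nu)}$, contrary to (F2). ■

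### 2.1. Construction of the $k$-NNC-$(\mathbb Z^d,\ell_p)$ instance

Fix $d\ge2$ and $p$. Given a Grid Tiling instance $\mathcal I$, we build an equivalent instance $\mathcal U$ of $k$-NNC-$(\mathbb Z^d,\ell_p)$ with $k=\kappa^d$. Put $M=6N$.

#### 2.1.1. Coarse and fine coordinates

We describe a vector by a coarse part $z\in\mathbb Z^d$ and a fine part $x\in\mathbb Z^d$. A pair $(z,x)$ with $\|x\|_\infty\le M$ is

- *short* if $z=0$;
- *medium* if $z=\pm\mathbf e_i$ for some $i$, in which case its *score* is the integer $z\cdot x$;
- *long* if $\|z\|_\infty\ge2$, or if $z=\pm\mathbf e_i\pm\mathbf e_j$ with $i\ne j$ and any signs.

**Lemma 1** In polynomial time one can compute a linear map $\phi:\mathbb Z^d\times\mathbb Z^d\to\mathbb Z^d$, with coefficients bounded by $M^{O(1)}$, such that the *length* $\|\phi(z,x)\|_p$ of a pair has the following properties.

1. Of two medium pairs with different scores, the one with the smaller score has strictly smaller length.
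2. Short pairs have strictly smaller length than medium pairs, and medium pairs have strictly smaller length than long pairs.
3. The only short pair of length zero is $(0,0)$.

**Proof** Let
$$\phi(z,x)=Rz+3M\,Kz+Ax,\qquad\text{where}\quad (Kz)[j]=\sum_{l>j}z[l]-\sum_{l<j}z[l].$$
The middle term tilts the lattice slightly, which is needed only for $p=1$ and $p=\infty$. For $p>1$, let $Ax=x$. For $p=1$, let $(Ax)[j]=x[j]-x[j-1]$, where $x[0]$ means $-x[d]$. In that case telescoping gives
$$\sum_{j\le i}(Ax)[j]-\sum_{j>i}(Ax)[j]=2x[i]\qquad\text{for all } i\in[d].\tag{1}$$
So $A$ is injective for every $p$, which proves property 3.

Let $B=3d^2M\ge12$. Let $\lambda=2^{1/p}$ if $p<\infty$, and $\lambda=2$ if $p=\infty$. Take $R=B^q$, where the integer $q$ depends only on $p$ and is large enough that
$$R+B<\lambda(R-B),\qquad\text{and}\qquad (R-B)^{p-1}\ge B^p\ \text{ if }1<p<\infty.\tag{2}$$
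In particular $R>3B$. When $\|x\|_\infty\le M$, each coordinate of $3MKz+Ax$ has absolute value at most $3M(d-1)\|z\|_\infty+2M$. Hence
$$\|\phi(z,x)-Rz\|_p\le B\max(1,\|z\|_p).\tag{3}$$

*Property 1.* Negating a pair preserves its length and its score. So it suffices to consider $v=\phi(\mathbf e_i,x)$, whose score is $x[i]$.

If $p=1$, then $v[j]$ is positive for $j\le i$ and negative for $j>i$. By (1),
$$\|v\|_1=R+3M(d-1)+2x[i].$$

If $p>1$, put $t=v[i]=R+x[i]\ge R-B$. By (3), the other coordinates of $v$ form a vector of norm at most $B<t$. So $\|v\|_p=t$ for $p=\infty$. For finite $p$, (2) gives
$$t^p\le\|v\|_p^p\le t^p+B^p\le t^p+t^{p-1}<(t+1)^p.$$
Thus $\lfloor\|v\|_p\rfloor=R+x[i]$ for every $p>1$, and property 1 follows.

*Property 2.* By (3), short pairs have length at most $B<R-B$, medium pairs have length between $R-B$ and $R+B$, and long pairs have length at least $(R-B)\|z\|_p$. By (2), this settles every long pair with $\|z\|_p\ge\lambda$.

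The only remaining case is $p=\infty$ and $z=\pm\mathbf e_i\pm\mathbf e_j$ with $i<j$. Coordinates $i$ and $j$ of $Rz+3MKz$ are then $Rz[i]+3Mz[j]$ and $Rz[j]-3Mz[i]$, and one of them has absolute value $R+3M$. So the length is at least $R+2M$, while medium pairs have length $t\le R+M$. ■

#### 2.1.2. Adding and labeling the points

Let $\sigma(a)=(-1)^{a[1]+\dots+a[d]}$. For each cell $a$, the set $\mathcal P(a)$ consists of

- an *internal point* $\phi\big(2a,\ 3\sigma(a)x\big)$ for each $x\in S_a$, which is said to *encode* $x$;
- a *border point* $w(a,b)=\phi(a+b,\ a-b)$ for each cell $b$ adjacent to $a$.

The points of $\mathcal P(a)$ receive the label $a$. The instance $\mathcal U$ consists of all these points, with budget $k$.

The pairs $(z,x)$ that define the points are all different. In each of them $\|x\|_\infty\le M/2$, and $z$ has at most one odd coordinate. So the difference of any two is short, medium or long, and we use the same word for the distance between the two points. By Lemma 1, the points are distinct.

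**Observation 1**

1. The distance between two internal points is short if they belong to the same cell, and long otherwise.
2. The distance from $w(a,b)$ to an internal point of a cell $a'$ is medium if $a'\in\{a,b\}$, and long otherwise.
3. The distance from $w(a,b)$ to $w(b,a)$ is short. Its distance to $w(a,b')$ is long for $b'\ne b$.

Each statement follows by subtracting coarse parts. For the second, note that $a$ and $b$ are the only cells $a'$ with $\|a+b-2a'\|_\infty\le1$.

**Lemma 2** Let $b=a\pm\mathbf e_i$, and let $c_a\in\mathcal P(a)$ and $c_b\in\mathcal P(b)$ be internal points encoding $x_a$ and $x_b$. If $x_a[i]=x_b[i]$, then each of $w(a,b)$ and $w(b,a)$ is strictly closer to the point of $\{c_a,c_b\}$ with its own label. Otherwise, one of them is strictly closer to the point with the other label.

**Proof** Put $u=b-a$. Since $\sigma(b)=-\sigma(a)$,
$$w(a,b)-c_a=\phi\big(u,\,-u-3\sigma(a)x_a\big),\qquad c_b-w(a,b)=\phi\big(u,\ u-3\sigma(a)x_b\big).$$
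Both pairs are medium. The second score minus the first is $2+3\delta$, where
$$\delta=\sigma(a)\,(b-a)\cdot(x_a-x_b)=\pm\big(x_a[i]-x_b[i]\big).$$
Exchanging $a$ and $b$ negates all three factors of $\delta$, so the corresponding difference for $w(b,a)$ is $2-3\delta$. If $\delta=0$, both differences are positive. Otherwise one is negative. Now apply Lemma 1(1). ■

### 2.2. $\mathcal U$ has a consistent subset of size at most $k$ $\Rightarrow$ $\mathcal I$ has a solution

All $k$ labels occur, so such a subset contains exactly one point $c_a$ of each $\mathcal P(a)$. Consistency gives
$$\|t-c_a\|_p\le\|t-c_b\|_p\qquad\text{for all cells }a,b\text{ and all }t\in\mathcal P(a).\tag{4}$$

**Lemma 3** Every $c_a$ is an internal point.

**Proof** Call $a$ *good* if $c_a$ is internal, and *bad* otherwise.

Suppose $c_a=w(a,b)$. The point $w(b,a)$ is at short distance from $c_a$, and at medium or long distance from every other point of $\mathcal P(b)$. So (4) forces $c_b=w(b,a)$. The bad cells therefore split into disjoint adjacent pairs. Since $k$ is odd, some cell is good.

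Now suppose that a bad cell $a$ is adjacent to a good cell $b$. By the previous paragraph, $c_a=w(a,b')$ with $b'\ne b$. Then $w(a,b)$ is at long distance from $c_a$ and at medium distance from $c_b$, contrary to (4). As the grid is connected, all cells are good. ■

Let $x_a\in S_a$ be the vector encoded by $c_a$. By (4) and Lemma 2, $x_a[i]=x_b[i]$ whenever $b=a\pm\mathbf e_i$. So these vectors solve $\mathcal I$.

### 2.3. $\mathcal I$ has a solution $\Rightarrow$ $\mathcal U$ has a consistent subset of size $k$

Given a solution $(x_a)$, select in each cell $a$ the internal point $c_a$ encoding $x_a$. Let $t\in\mathcal P(a)$ and $b\ne a$. We check that $t$ is strictly closer to $c_a$ than to $c_b$.

- If $t$ is internal, the two distances are short and long, respectively.
- If $t$ is a border point other than $w(a,b)$, they are medium and long.
- If $t=w(a,b)$, Lemma 2 applies.

Hence the $k$ selected points are consistent.

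### 2.4. Proofs of Theorem 1 and Theorem 2

**Proof** By Sections 2.2 and 2.3, the instances $\mathcal I$ and $\mathcal U$ are equivalent. For fixed $d$ and $p$, the construction takes polynomial time and produces integer coordinates bounded by a polynomial in $\kappa$ and $N$. It has
$$k=\kappa^d\qquad\text{and}\qquad n\le k\,(N^d+2d).$$

Taking $d=2$, Theorem 3 gives W[1]-hardness with parameter $k+d$. Appending zero coordinates extends this to every fixed $d\ge2$, which proves Theorem 1.

Since $k^{1-1/d}=\kappa^{d-1}$, an algorithm with running time $f(k)\cdot n^{o(k^{1-1/d})}$ would solve $\mathcal I$ in time $f'(\kappa)\cdot N^{o(\kappa^{d-1})}$ for some function $f'$. Theorem 4 rules this out under ETH, which proves Theorem 2. ■

**Remark 1** Remark 3 of Chitnis (2022) passes to other integer $p$ by changing only the spacing constant $D^*$. This does not suffice for $p=1$, because the transverse coordinates contribute fully to the distance at any spacing. In the notation of that paper, give the variables $(1,1)$ and $(2,1)$ the values $(1,2)$ and $(1,1)$, which satisfy their constraint. The border point $\mathtt{mid}^{+1}_{(1,1)}$ is at $\ell_1$ distance $D^*+N-\frac14$ from the selected point with its own label, and at distance $D^*+N-\frac34$ from the other. It is therefore misclassified. The maps $K$ and $A$ in Lemma 1 avoid this by making the transverse contributions cancel, as in (1).
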